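\documentclass[draftcls,12pt,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\textit{Remark: }}{}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Up}{\mathrm{Up}}

\begin{document}

\title{The Capacity of Private Information Retrieval from Colluding Databases with Multilevel Secrecy against Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{private information retrieval (PIR)}, a user downloads one of $K$ messages of equal length from $N$ replicated databases and hides which one it is. We let any $T<N$ databases collude and give every message its own secrecy level: message $k$ must stay hidden from an eavesdropper who taps any $E_k$ databases and knows all the other messages. Equal levels give the T-EPIR problem of Wang and Skoglund, whose capacity is known.
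For arbitrary levels $T>E_1\ge\dots\ge E_K\ge E_{K+1}=0$, we prove that the capacity is $\frac{1-T/N}{1-\pi_K}$, where $\pi_k=\prod_{i\le k}\frac{T-e_i}{N-e_i}$, $e_1=E_1$ and $e_{k+1}=e_k-(E_k-E_{k+1})\pi_k$. The databases must share randomness of at least $\frac{e_{K+1}}{N-T}$ times the message length. Both bounds hold for all one-round schemes, and one linear scheme attains both.
When $E_1\ge1$ and either $E_1\le T-2$ or all levels are equal, we also find the smallest message length at which a linear scheme attains the capacity, even if answer lengths may depend on the queries. It is $(N-E)^K/\gcd(N-E,T-E)^{K-1}$ when all levels equal $E$. For distinct levels, with $K\ge2$ fixed and $N$ growing, it can be of order $N^{2^K-1}$.
\end{abstract}

\section{Introduction}
A user who reads a file from remote databases may wish to hide from them which file is being read. This is the goal of private information retrieval (PIR), which was introduced by Chor \emph{et al.}~\cite{chor}. The owner of the files has a separate concern, namely that someone listening to the transmissions may learn their contents. That concern usually varies from file to file, since one collection can hold public documents, internal documents and strictly confidential ones.

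For long messages, efficiency is measured by the capacity, the largest number of desired symbols per downloaded symbol. Sun and Jafar found it for $K$ messages replicated at $N$ databases~\cite{sj}, and showed that it equals $(1-\frac TN)/(1-(\frac TN)^K)$ when any $T<N$ databases may collude~\cite{sjT}. Other works ask how long the messages must be to attain the capacity. Zhang and Xu~\cite{zx} obtained the length $N^{K-1}/\gcd(N,T)^{K-2}$ for linear schemes with a fixed download. For $T=1$, Tian, Sun and Chen~\cite{tsc} reduced it to $N-1$ by letting answer lengths depend on the queries. Bounds for general collusion patterns are given in~\cite{dornadula}.

Wang and Skoglund~\cite{ws} studied the T-EPIR problem, in which an eavesdropper taps any $E$ databases and must learn nothing about the messages. For $E<T$ they gave an inner and an outer bound on the rate, and a lower bound on the randomness that the databases must share. Wang, Sun and Skoglund~\cite{wss} closed the gap: under a vanishing error probability, the capacity and the least amount of shared randomness per message symbol are
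\begin{equation}\label{eq:wss}
\frac{1-T/N}{1-r^K}\quad\text{and}\quad\frac{E(1-r^K)}{N-T},\qquad\text{where } r=\frac{T-E}{N-E}.
\end{equation}
These works protect all messages equally. The closest models with unequal requirements vary something else. In~\cite{bu} the eavesdropper sees a different fraction of each answer. In the two-level PIR problem of Zhou \emph{et al.}~\cite{twolevel}, two sets of messages have different collusion thresholds and there is no eavesdropper.

The secrecy requirement of~\cite{ws} is a conjunction of $K$ requirements, one per message. In this work we determine exactly how far the rate and the shared randomness can be improved when they are relaxed separately, so that message $k$ is protected against $E_k$ tapped databases. The answer is not obtained by giving message $k$ the ratio $\frac{T-E_k}{N-E_k}$. Each message acquires an \emph{effective level} $e_k\ge E_k$, which depends on all the better protected messages. We then determine the shortest messages for which a linear scheme attains the capacity, under the conditions stated in Theorem~\ref{thm:length}. These conditions include the original T-EPIR problem with $1\le E<T<N$. They also include instances where the length is doubly exponential in $K$.

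The converse refines the Han-inequality arguments of~\cite{sjT,ws,wss}. We carry a two-sided estimate through an induction over all sets of known messages. The scheme takes from~\cite{sjT} the sums indexed by sets of messages, the random full-rank precoding and the use of side information, and from~\cite{ws,wss} the MDS-coded noise. Its polynomial form is that of secret sharing~\cite{shamir} and of Reed--Solomon PIR~\cite{freij}. With unequal levels, some kinds of sums yield too little side information and others too much. We redistribute it by a matching, whose existence follows from Harris's correlation inequality.

\section{Model}
\subsection{Notation}
We write $[m:n]=\{m,\dots,n\}$, which is empty if $m>n$, and $X_{\cI}=(X_i)_{i\in\cI}$. The set $\cI\cup\{i\}$ is written $\cI+i$. The relation $X\sim Y$ means equality in distribution. All alphabets are finite, and entropies are to the base $q$.

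\subsection{Problem Description}
\noindent{\bf Messages and common randomness:}
Each of $N$ databases holds the independent messages $W_1,\dots,W_K$, with $H(W_k)=L>0$. Each also holds a random variable $S$, independent of the messages, which neither the user nor the eavesdropper knows.

\noindent{\bf Queries and answers:}
To obtain $W_k$, the user sends $Q_n^{[k]}$ to database $n$. The collection $\cQ=(Q_n^{[k]})_{n,k}$ is independent of $(W_{[1:K]},S)$. The answer $A_n^{[k]}$ is a function of $(Q_n^{[k]},W_{[1:K]},S)$, and the function does not depend on $k$. Decodability means that $H(W_k|A^{[k]}_{[1:N]},\cQ)=0$.

\noindent{\bf Multilevel T-EPIR:}
Fix integers $1\le T<N$ and levels $N>E_1\ge\dots\ge E_K\ge0$. Put $E_{K+1}=0$ and $\Delta_k=E_k-E_{k+1}$. A scheme must be decodable and meet two further conditions.
\begin{itemize}
\item \emph{User-privacy:} $Q_{\cT}^{[k]}\sim Q_{\cT}^{[k']}$ for all $k,k'$ and all $\cT\subset[1:N]$ with $|\cT|=T$.
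\item \emph{System-privacy:} for all $i,k$ and all $\cE\subset[1:N]$ with $|\cE|\le E_i$,
\begin{equation}\label{eq:sec}
I\big(W_i;Q_{\cE}^{[k]},A_{\cE}^{[k]},W_{[1:K]\setminus\{i\}}\big)=0.
\end{equation}
\end{itemize}
A message of level $0$ is public. If all levels equal $E$, the chain rule shows that~\eqref{eq:sec} is equivalent to the condition $I(W_{[1:K]};Q_{\cE}^{[k]},A_{\cE}^{[k]})=0$ of~\cite{ws}. The other messages appear in~\eqref{eq:sec} because a message should stay secret when less protected ones become known. Our bounds do not cover the weaker notion in which those messages may serve as keys.

\begin{definition}
The rate and the secrecy rate of a scheme are
\[
R=\frac{L}{\sum_{n=1}^N H(A_n^{[k]}|\cQ)},\qquad \rho=\frac{H(S)}{L}.
\]
The capacity $C$ is the supremum of $R$, and $\rho^*$ is the infimum of $\rho$, over all schemes.
\end{definition}
By user-privacy, $R$ does not depend on $k$. The definition in~\cite{ws} omits the conditioning on $\cQ$. Including it strengthens the converse and covers answers whose lengths depend on the queries. Our scheme attains the bound even when every downloaded symbol is counted, so the capacity is the same in both conventions.

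\begin{definition}
A scheme is linear over $\Fq$, with message length $L$, if each $W_k$ is uniform on $\Fq^L$, $S$ is uniform on a vector space over $\Fq$, and for every value of the query the answer is a linear function of $(W_{[1:K]},S)$.
\end{definition}

\section{Main Result}
For $E_1<T$, set $e_1=E_1$, $\pi_0=1$ and, for $k\in[1:K]$,
\begin{equation}\label{eq:rec}
\theta_k=\frac{T-e_k}{N-e_k},\qquad \pi_k=\pi_{k-1}\theta_k,\qquad e_{k+1}=e_k-\Delta_k\pi_k .
\end{equation}
By induction, $E_k\le e_k\le E_1$ and $0<\theta_k\le T/N$. Messages of equal level have equal $\theta_k$.

\begin{theorem}[Capacity when $E_1<T$]\label{thm:cap}
For multilevel T-EPIR with $E_1<T<N$,
\[
C=\frac{1-T/N}{1-\pi_K},\qquad \rho^*=\frac{e_{K+1}}{N-T}.
\]
Over every field $\Fq$ with $q\ge N$, some linear scheme has both $R=C$ and $\rho=\rho^*$.
\end{theorem}

\begin{remark}
The converse is proved in Section~\ref{sec:outer} and the scheme is given in Section~\ref{sec:inner}. The following cases relate the theorem to earlier work.
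\begin{itemize}
\item Case 1 (equal levels $E$): Here $e_1=\dots=e_K=E$, and we recover~\eqref{eq:wss}. For $E=0$ this is the result of~\cite{sjT}.

\item Case 2 ($G$ messages of level $E$, the rest public): With $r$ as in~\eqref{eq:wss} and $E'=E(1-r^G)$,
\[
\pi_K=r^G\Big(\frac{T-E'}{N-E'}\Big)^{K-G},\qquad \rho^*=\frac{E'}{N-T}.
\]
Public messages need no extra common randomness, but each one lowers the rate as if $E'$ databases were tapped. Thus one confidential message already changes the exponent with which $C$ approaches $1-T/N$ as $K\to\infty$.

\item Case 3 ($N=3$, $T=2$, $K=2$): For levels $(1,1)$, the bounds of~\cite{ws} are $\frac{13}{30}\le C\le\frac7{15}$, and $(C,\rho^*)=(\frac49,\frac34)$. For levels $(1,0)$ we get $(C,\rho^*)=(\frac{10}{21},\frac12)$.

\item Case 4 ($E_1\ge T$): In this remaining range the lower levels bring no gain. Rate $1-E_1/N$ with $\rho=E_1/(N-E_1)$ is achievable with all messages at level $E_1$~\cite[Theorem~1]{ws}. Section~\ref{sec:small} shows that $W_1$ alone forces both values.
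\end{itemize}
\end{remark}

For $\cK\subseteq[1:K]$, let
\begin{equation}\label{eq:w}
P(\cK)=\prod_{i\in\cK}(1-\theta_i)\prod_{i\notin\cK}\theta_i,\qquad c=\frac{L}{N-T},\qquad w_{\cK}=cP(\cK).
\end{equation}
Let $L^*$ be the least positive integer $L$ for which $w_{\cK}$ is an integer for all $\cK\ne\emptyset$.

\begin{theorem}[Message length of linear schemes]\label{thm:length}
Suppose that $1\le E_1<T<N$, and that $E_1\le T-2$ or $E_1=E_K$. Over any finite field, a linear scheme of rate $C$ has a message length divisible by $L^*$. The length $L^*$ is attained whenever $q\ge N$.
\end{theorem}

\begin{theorem}[Size of $L^*$]\label{thm:size}
Let $E_1<T<N$. Then $L^*\le N^{2^K-1}$, and the following hold.
\begin{enumerate}
\item If all levels equal $E$, then $L^*=(N-E)^K/\gcd(N-E,T-E)^{K-1}$.
\item Let $K\ge2$, let $M$ be a positive multiple of $K!$, and take $E_k=(K-k)M$, $T=KM+1$ and $N=T+M$. Then Theorem~\ref{thm:length} applies, and $L^*>M^{2^K-1}\ge\big(\frac{N}{K+2}\big)^{2^K-1}$.
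\end{enumerate}
\end{theorem}

\begin{remark}
Both theorems are proved in Section~\ref{sec:length}. For comparison, the scheme of~\cite{ws} has length $KN^K-E\frac{N^K-T^K}{N-T}$. The lower bounds concern linear schemes that attain the capacity exactly.
\end{remark}

\section{Outer bound}\label{sec:outer}
We first record the constraints on averaged entropies and use them in two small cases. The general bound is in Section~\ref{sec:general}.

For $\cJ\subseteq[1:K]$, let $h^{[k]}_{\cJ}(m)$ be the average of $H(A^{[k]}_{\cB}|W_{\cJ},\cQ)$ over all sets $\cB$ of $m$ databases. Its $m$th increment $h^{[k]}_{\cJ}(m)-h^{[k]}_{\cJ}(m-1)$ is nonnegative. It exceeds the next increment by the average of
\begin{equation}\label{eq:cmi}
I\big(A_n^{[k]};A_{n'}^{[k]}\,\big|\,A^{[k]}_{\cB},W_{\cJ},\cQ\big),\qquad |\cB|=m-1,\quad n\neq n',\quad n,n'\notin\cB .
\end{equation}
So $h^{[k]}_{\cJ}$ is concave, which is the fact behind Han's inequality.

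Since $\cQ$ is independent of $(W_{[1:K]},S)$, we may replace $\cQ$ by $Q_{\cB}^{[k]}$ in $H(A^{[k]}_{\cB}|W_{\cJ},\cQ)$. By user-privacy, $h^{[k]}_{\cJ}(m)$ is then independent of $k$ for $m\le T$, and we drop the superscript there. By system-privacy,
\begin{equation}\label{eq:hsec}
h^{[k]}_{\cJ+i}(m)=h^{[k]}_{\cJ}(m)\qquad\text{for } m\le E_i .
\end{equation}
For $k\notin\cJ$, decodability gives $h^{[k]}_{\cJ}(N)=L+h^{[k]}_{\cJ+k}(N)$. Monotonicity and concavity now yield
\begin{equation}\label{eq:step}
L+h_{\cJ+k}(T)\le h^{[k]}_{\cJ}(N)\le h_{\cJ}(T)+(N-T)\big(h_{\cJ}(T)-h_{\cJ}(T-1)\big).
\end{equation}
Finally, $R=L/(Nh_{\emptyset}(1))$, and $H(S)\ge h^{[k]}_{[1:K]}(m)$ for all $m$.

\subsection{One and Two Messages}\label{sec:small}
Let $E_1\ge1$, and leave only $W_1$ unknown by taking $\cJ=[2:K]$. Decodability,~\eqref{eq:hsec} and concavity give
\[
L\le h^{[1]}_{\cJ}(N)-h^{[1]}_{\cJ}(E_1)\le\frac{N-E_1}{E_1}\,h^{[1]}_{\cJ}(E_1).
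\]
The number $h^{[1]}_{\cJ}(E_1)=h^{[1]}_{[1:K]}(E_1)$ is at most $H(S)$ and at most $E_1h_\emptyset(1)$. Hence $\rho\ge E_1/(N-E_1)$ and $R\le1-E_1/N$.

Next take $N=3$, $T=2$ and levels $(1,0)$. Write $d=h_\emptyset(1)=h_{\{1\}}(1)$. The preceding bound gives $h_{\{1,2\}}(2)\ge L/2$. By~\eqref{eq:step},
\[
L+h_{\{1\}}(2)\le3d,\qquad L+h_{\{1,2\}}(2)\le2h_{\{1\}}(2)-d .
\]
Together these give $d\ge\frac7{10}L$, that is, $R\le\frac{10}{21}$. The argument conditions on $W_2$ first in one place and on $W_1$ first in another. The general proof combines different orders in the same way.

\subsection{Arbitrary $K$ when $E_1<T$}\label{sec:general}
With $c=L/(N-T)$, define for $m\le T$
\[
\phi_{\cJ}(m)=cm-h_{\cJ}(m),\qquad s_{\cJ}(m)=\phi_{\cJ}(m)-\phi_{\cJ}(m-1).
\]
Call a pair $(\cJ,k)$ \emph{leading} if $k\notin\cJ$ and $E_k=\max_{i\notin\cJ}E_i$. The facts above imply:
\begin{enumerate}
\item[(P1)] $s_{\cJ}(1)\le\dots\le s_{\cJ}(T)\le c$;
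\item[(P2)] $\phi_{\cJ+i}(m)=\phi_{\cJ}(m)$ for $0\le m\le E_i$;
\item[(P3)] $\phi_{\cJ+k}(T)\ge\phi_{\cJ}(T)+(N-T)s_{\cJ}(T)$ for every leading pair $(\cJ,k)$.
\end{enumerate}
Call any family of real functions $\phi_{\cJ}$ on $[0:T]$ with these properties \emph{admissible}.

\begin{lemma}\label{lem:main}
For an admissible family, let $k\in[1:K]$, $\cJ\subseteq[k+1:K]$ and $\cI=\cJ\cup[1:k]$. Then
\begin{equation}\label{eq:two}
\frac{T-e_k}{\pi_k}\,s_{\cJ}(E_k+1)\ \le\ \phi_{\cI}(T)-\phi_{\cJ}(E_k)\ \le\ (T-e_k)\,s_{\cI}(T).
\end{equation}
In particular,
\begin{equation}\label{eq:slope}
s_{\cJ}(E_k+1)\le\pi_k s_{\cI}(T).
\end{equation}
\end{lemma}
\begin{proof}
Denote the left and right inequalities of~\eqref{eq:two} by $\Lo(k,\cJ)$ and $\Up(k,\cJ)$. We use induction on $k$.

For $k=1$ we have $\phi_{\cJ}(E_1)=\phi_{\cI}(E_1)$ by (P2), so $\Up(1,\cJ)$ follows from (P1). By (P3) and (P1),
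\begin{equation}\label{eq:base}
\phi_{\cI}(T)-\phi_{\cJ}(E_1)\ge\sum_{m=E_1+1}^{T}s_{\cJ}(m)+(N-T)s_{\cJ}(T)\ge(N-E_1)s_{\cJ}(E_1+1),
\end{equation}
which is $\Lo(1,\cJ)$.

Assume the lemma for some $k<K$. For any $\cJ\subseteq[k+1:K]$, with $\cI=\cJ\cup[1:k]$, put
\[
Z_{\cJ}=\phi_{\cI}(T)-\phi_{\cJ}(E_{k+1})=\phi_{\cI}(T)-\phi_{\cJ}(E_k)+\sum_{m=E_{k+1}+1}^{E_k}s_{\cJ}(m).
\]
Recall that $T-e_{k+1}=T-e_k+\Delta_k\pi_k$. From $\Up(k,\cJ)$, (P1) and~\eqref{eq:slope} we get
\begin{equation}\label{eq:Zup}
Z_{\cJ}\le(T-e_k)s_{\cI}(T)+\Delta_ks_{\cJ}(E_k+1)\le(T-e_{k+1})s_{\cI}(T).
\end{equation}
From $\Lo(k,\cJ)$ and (P1) we get
\begin{equation}\label{eq:Zlo}
Z_{\cJ}\ge\Big(\frac{T-e_k}{\pi_k}+\Delta_k\Big)s_{\cJ}(E_{k+1}+1)=\frac{T-e_{k+1}}{\pi_k}\,s_{\cJ}(E_{k+1}+1).
\end{equation}
Now let $\cJ\subseteq[k+2:K]$. By (P2), inequality~\eqref{eq:Zup} for the set $\cJ\cup\{k+1\}$ is exactly $\Up(k+1,\cJ)$. For the other side, the pair $(\cI,k+1)$ is leading. Applying (P3), and then~\eqref{eq:Zup} and~\eqref{eq:Zlo} for $\cJ$ itself, gives
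\begin{align}
\phi_{\cI\cup\{k+1\}}(T)-\phi_{\cJ}(E_{k+1})
&\ge Z_{\cJ}+(N-T)s_{\cI}(T)\nonumber\\
&\ge\frac{Z_{\cJ}}{\theta_{k+1}}\ \ge\ \frac{T-e_{k+1}}{\pi_{k+1}}\,s_{\cJ}(E_{k+1}+1).\label{eq:chain}
\end{align}
This is $\Lo(k+1,\cJ)$.
\end{proof}

Taking $k=K$, every admissible family satisfies
\begin{equation}\label{eq:final}
s_\emptyset(1)\le s_\emptyset(E_K+1)\le\pi_Ks_{[1:K]}(T)\le\pi_Kc .
\end{equation}
Hence $h_\emptyset(1)\ge c(1-\pi_K)$, which says that $R\le(1-T/N)/(1-\pi_K)$.

To bound the common randomness, let $E_{k+1}<m\le E_k$. By (P2), (P1) and~\eqref{eq:slope}, we have $s_{[1:K]}(m)=s_{[k+1:K]}(m)\le\pi_kc$. Therefore
\[
H(S)\ge h_{[1:K]}(E_1)=\sum_{m=1}^{E_1}\big(c-s_{[1:K]}(m)\big)\ge c\sum_{k=1}^K\Delta_k(1-\pi_k)=c\,e_{K+1}.
\]
This proves the converse part of Theorem~\ref{thm:cap}. Both bounds persist if decodability is weakened to $H(W_k|A^{[k]}_{[1:N]},\cQ)=o(L)$: replace $L$ by $L-o(L)$ in~\eqref{eq:step} and in $c$.

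\section{Inner bound when $E_1<T$}\label{sec:inner}
Fix distinct $\lambda_1,\dots,\lambda_N\in\Fq$. The download is divided into \emph{rows}. Each row is a polynomial of degree less than $N$, and database $n$ returns its value at $\lambda_n$. The user can therefore interpolate all its coefficients. The \emph{type} of a row is the set of messages that it involves.

\subsection{Example: $N=3$ databases, $K=2$ messages, $T=2$, levels $(1,0)$}
Here $\theta_1=\frac12$ and $\theta_2=\frac35$. Let $L=10$. The user picks independent uniformly random bases of $\Fq^{10}$ for the two messages. Let $a_{[1:10]}$ and $b_{[1:10]}$ be the inner products of $W_1$ and $W_2$ with these bases. For $j\in[1:5]$, let $z_j$ be a shared random symbol $S_j$ plus a uniformly random linear form, chosen by the user, in the messages of row $j$. The seven rows have the following coefficients.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
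\hline
Type & $1$ & $x$ & $x^2$, to retrieve $W_1$ & $x^2$, to retrieve $W_2$\\
\hline
$\{1\}$ & $z_1$ & $a_1$ & $a_6$ & $a_4$\\
$\{1\}$ & $z_2$ & $a_2$ & $a_7$ & $a_5$\\
$\{1\}$ & $z_3$ & $a_3$ & $a_8$ & $0$\\
$\{1,2\}$ & $z_4$ & $a_4+b_5$ & $a_9$ & $b_7$\\
$\{1,2\}$ & $z_5$ & $a_5+b_6$ & $a_{10}$ & $b_8$\\
$\{2\}$ & $b_1$ & $b_3$ & $b_5$ & $b_9$\\
$\{2\}$ & $b_2$ & $b_4$ & $b_6$ & $b_{10}$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Correctness:} In either case the user reads eight desired symbols directly and finds the other two by subtraction. Thus $R=\frac{10}{21}$ and $\rho=\frac12$.

\noindent{\bf User-privacy:} Two databases see the queries of each row modulo a fixed quadratic polynomial. In either case they see five independent random forms in $W_1$ and six in $W_2$, in the same positions, together with uniform forms in the positions of the $z_j$.

\noindent{\bf System-privacy:} At any one database, each row that involves $W_1$ is masked by its own $S_j$.

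\subsection{For arbitrary $N$, $K$, $T$ and levels ($E_1<T$)}
Choose $L$ so that the numbers $w_{\cK}$ in~\eqref{eq:w} are integers for $\cK\ne\emptyset$. Use $w_{\cK}$ rows of each nonempty type $\cK$, in a fixed order, and let $\cK_j$ be the type of row $j$. Put $E_{\cK}=\max_{i\in\cK}E_i$ and $E_\emptyset=0$. Row $j$ has \emph{slots} $(j,t)$, $t\in[0:N-1]$, one for each coefficient. A slot is \emph{low} if $t<E_{\cK_j}$, \emph{middle} if $E_{\cK_j}\le t<T$, and \emph{high} if $t\ge T$.

Let $\bK$ be a random set with law $P$, so that it contains each $i$ independently with probability $1-\theta_i$. Then
\begin{equation}\label{eq:mean}
\mathbb{E}\max(E_k,E_{\bK})=e_k,\qquad k\in[1:K+1].
\end{equation}
This is clear for $k=1$. Passing from $k$ to $k+1$ lowers the maximum by $\Delta_k$ if $\bK\cap[1:k]=\emptyset$, an event of probability $\pi_k$, and leaves it unchanged otherwise. So~\eqref{eq:mean} follows from~\eqref{eq:rec}. Consequently, for every $k$, the number of middle and high slots in the rows that involve $W_k$ is
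\begin{equation}\label{eq:count}
\sum_{\cK\ni k}(N-E_{\cK})w_{\cK}=c(1-\theta_k)(N-e_k)=L .
\end{equation}

Suppose that $W_k$ is desired. A \emph{demand} is a middle slot in a row of type $\cK+k$, where $\cK\neq\emptyset$ and $k\notin\cK$. A \emph{supply} is a high slot in a row whose type omits $k$.

\begin{lemma}\label{lem:match}
There is an injection $\sigma$ from demands to supplies that sends each demand of type $\cK+k$ to a supply whose type contains $\cK$.
\end{lemma}
\begin{proof}
Let $\cU$ be a family of nonempty subsets of $[1:K]\setminus\{k\}$ that is closed under taking supersets within $[1:K]\setminus\{k\}$. By Hall's marriage theorem, it suffices to show that the demands with $\cK\in\cU$ are no more numerous than the supplies with type in $\cU$.

Harris's inequality~\cite{harris} states that an increasing function $f$ and a decreasing function $g$ of independent bits satisfy $\mathbb{E}[fg]\le\mathbb{E}f\,\mathbb{E}g$. Let $\bK'=\bK\setminus\{k\}$. The indicator of $\bK'\in\cU$ is increasing, and $T-E_{\bK'+k}$ is decreasing with mean $T-e_k$ by~\eqref{eq:mean}. So the number of demands is
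\begin{align*}
c(1-\theta_k)\,\mathbb{E}\big[(T-E_{\bK'+k})\mathbf{1}\{\bK'\in\cU\}\big]
&\le c(1-\theta_k)(T-e_k)\Pr(\bK'\in\cU)\\
&=c\,\theta_k(N-T)\Pr(\bK'\in\cU).
\end{align*}
The last expression is the number of supplies.
\end{proof}

Fix such a $\sigma$. The user chooses a vector $u_{i,j,t}\in\Fq^L$ for every slot $(j,t)$ and every $i\in\cK_j$. The random choices in different steps below, and for different $i$, are independent.
\begin{enumerate}
\item The vectors in low slots are independent and uniform.
\item For $i=k$, the vectors in middle and high slots form a uniformly random ordered basis of $\Fq^L$. There are exactly $L$ of them by~\eqref{eq:count}.
\item For $i\ne k$, the vectors in middle slots form a uniformly random linearly independent tuple. There are fewer than $L$ of them by~\eqref{eq:count}.
\item For $i\ne k$ and a high slot $(j,t)$, set $u_{i,j,t}=u_{i,j',t'}$ if $(j,t)=\sigma(j',t')$ and $i\in\cK_{j'}$. Otherwise set $u_{i,j,t}=0$.
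\end{enumerate}
Let $U_{i,j}(x)=\sum_tu_{i,j,t}x^t$. The query to database $n$ consists of all the vectors $U_{i,j}(\lambda_n)$. The common randomness consists of one independent uniform symbol $S_{j,t}$ per low slot. For each row $j$, database $n$ returns $f_j(\lambda_n)$, where
\[
f_j(x)=\sum_{i\in\cK_j}\langle U_{i,j}(x),W_i\rangle+\sum_{t<E_{\cK_j}}S_{j,t}x^t .
\]

\noindent{\bf Decodability:}
Consider a middle or high slot $(j,t)$ with $k\in\cK_j$. If it is not a demand, then it is high or $\cK_j=\{k\}$, and its coefficient is $\langle u_{k,j,t},W_k\rangle$. If it is a demand, its coefficient has the extra term $\sum_{i\in\cK_j\setminus\{k\}}\langle u_{i,j,t},W_i\rangle$. By Lemma~\ref{lem:match} and step~4, this term is the coefficient in slot $\sigma(j,t)$, and the user subtracts it. The user thus learns the inner products of $W_k$ with a basis.

\noindent{\bf User-privacy:}
The queries to a set $\cT$ of $T$ databases are equivalent to the remainders of the $U_{i,j}$ modulo $\prod_{n\in\cT}(x-\lambda_n)$. Taking the remainder adds to each low or middle vector a fixed linear combination of the high vectors in the same row.

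For $i=k$, this maps the basis of middle and high vectors, by a fixed invertible transformation, to the modified middle vectors and the unchanged high vectors. For $i\ne k$, the middle vectors in rows involving $W_k$ are unchanged, and the other middle vectors have fixed combinations of these added to them. This transformation is also invertible. So for every $i$ the modified middle vectors form a uniformly random linearly independent tuple. The modified low vectors are uniform and independent of it, and different $i$ are independent. This joint law does not depend on $k$.

\noindent{\bf System-privacy:}
Let $|\cE|\le E_i$, and fix the queries and the messages. A row that involves $W_i$ has $E_{\cK_j}\ge E_i$, so its noise polynomial takes independent uniform values on $\cE$. Different rows have independent noise, and the other rows do not depend on $W_i$. Hence the law of the tapped answers does not depend on the value of $W_i$, which gives~\eqref{eq:sec}.

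\noindent{\bf Achievable rate:}
There are $c(1-\pi_K)$ rows, so the user downloads $Nc(1-\pi_K)$ symbols. There are $c\,\mathbb{E}E_{\bK}=c\,e_{K+1}$ low slots by~\eqref{eq:mean}. Both numbers meet the bounds of Section~\ref{sec:general}, and Theorem~\ref{thm:cap} is proved.

\section{Message length when $E_1<T$}\label{sec:length}
The scheme above proves the achievability part of Theorem~\ref{thm:length}. For the lower bound we follow the general approach of~\cite{zx,tsc} and study equality in the converse. The converse concerns averages over the queries, and averages of ranks need not be integers. We therefore show that individual queries satisfy the same equalities.

\subsection{Equality in the Outer Bound}
\begin{lemma}\label{lem:tight}
If an admissible family has $s_\emptyset(1)=\pi_Kc$, then (P3) is an equality for every leading pair, and
\[
s_{\cJ}(m)=c\prod_{i\notin\cJ}\theta_i\qquad\text{for all $\cJ$ and all } m\in[E_1+1:T].
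\]
\end{lemma}
\begin{proof}
Fix $\cJ$ and, unless $\cJ=[1:K]$, a leading pair $(\cJ,l)$. Renumbering messages of equal level preserves admissibility and the $\theta_i$. So we may assume that within each level the members of $\cJ$ come first, and that $l$ is the least index outside $\cJ$. Let $\cJ_k=\cJ\cap[k+1:K]$. We claim that $\Up(k,\cJ_k)$ is an equality for every $k$, and that $\Lo(k,\cJ_k)$ is an equality for every $k\notin\cJ$.

For $k=K$, equality throughout~\eqref{eq:final} gives both, and also $s_{[1:K]}(T)=c$. Assume the claim for $k+1$.
\begin{itemize}
\item If $k+1\notin\cJ$, then $\cJ_k=\cJ_{k+1}$ and~\eqref{eq:chain} is tight for this set. So~\eqref{eq:Zup} and~\eqref{eq:Zlo} are tight, and hence so are $\Up(k,\cJ_k)$ and $\Lo(k,\cJ_k)$.
\item If $k+1\in\cJ$, then~\eqref{eq:Zup} is tight for $\cJ_k$, and hence so is $\Up(k,\cJ_k)$. If also $k\notin\cJ$, our numbering implies $\Delta_k>0$. Then~\eqref{eq:slope} is tight as well, and hence so is $\Lo(k,\cJ_k)$.
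\end{itemize}
This proves the claim.

At $k=1$, the claim shows that $s_{\cJ}$ is constant on $[E_1+1:T]$. This follows from $\Up(1,\cJ_1)$ if $1\in\cJ$, and from~\eqref{eq:base} otherwise. At $k=l$, it shows that (P3) is tight for $(\cJ,l)$ and that $s_{\cJ_l}(E_l+1)=\pi_ls_{\cJ+l}(T)$. We also have $s_{\cJ_l}(E_l+1)=\pi_{l-1}s_{\cJ}(T)$. For $l=1$ this is the constancy just shown, and for $l>1$ it follows from equality in~\eqref{eq:Zup} and~\eqref{eq:Zlo} with $k=l-1$. Thus $s_{\cJ}(T)=\theta_ls_{\cJ+l}(T)$, and downward induction on $|\cJ|$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}
Take a linear scheme of rate $C$, so that Lemma~\ref{lem:tight} applies to its family $\phi$. A \emph{$k$-query} is a value $v$ of $Q^{[k]}_{[1:N]}$ that has positive probability. Let $H^v_{\cJ}(\cB)$ be the entropy, given $W_{\cJ}$, of the answers to $v$ from the databases in $\cB$. It is an integer and depends on $v$ only through $v_{\cB}$. Put $H^v_{\cJ}(n|\cB)=H^v_{\cJ}(\cB+n)-H^v_{\cJ}(\cB)$. By user-privacy, the restriction of a $k$-query to $T$ databases extends to a $k'$-query for every $k'$.

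A nonnegative quantity with average zero vanishes for every query. Hence~\eqref{eq:hsec},~\eqref{eq:cmi} and Lemma~\ref{lem:tight} give the following facts for every query $v$.
\begin{enumerate}
\item[(F1)] $H^v_{\cJ+i}(\cB)=H^v_{\cJ}(\cB)$ if $|\cB|\le E_i$. Also, $H^v_{[1:K]}(n|\cB)=0$ if $|\cB|=E_1$.
\item[(F2)] $H^v_{\cJ}(n|\cB)=H^v_{\cJ}(n|\cB+n')$ for distinct $n,n'\notin\cB$, if $E_1\le|\cB|\le T-2$.
\item[(F3)] Let $(\cJ,k)$ be leading and let $v$ be a $k$-query. Since~\eqref{eq:step} is tight, the identity in (F2) holds for all $|\cB|\ge E_1$, and $H^v_{\cJ}([1:N])=L+H^v_{\cJ+k}(\cT)$ whenever $|\cT|=T$.
\end{enumerate}

\noindent\emph{Step 1: for all $v$ and $\cJ$, the number $H^v_{\cJ}(\cE)$ is the same for all sets $\cE$ of size $E_1$.}
If all levels are equal, (F1) gives $H^v_{\cJ}(\cE)=H^v_{[1:K]}(\cE)=H^v_{[1:K]}([1:N])$.

Now let $E_1\le T-2$. It suffices to compare $\cB+n$ and $\cB+n'$, where $|\cB|=E_1-1$ and $n,n'\notin\cB$ are distinct. These sets involve at most $T$ databases, so we may assume that $v$ is a $1$-query. By (F1) we may assume that $1\in\cJ$. Then (F3), for the pair $(\cJ\setminus\{1\},1)$, shows that $H^v_{\cJ}$ is constant on sets of size $T$. Since $N>T$, there is a set $\cC$ of size $T-E_1$ disjoint from $\cB+n+n'$. By the chain rule and (F2),
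\[
H^v_{\cJ}\big((\cB+n)\cup\cC\big)-H^v_{\cJ}(\cB+n)=\sum_{a\in\cC}H^v_{\cJ}(a|\cB+n)=\sum_{a\in\cC}H^v_{\cJ}(a|\cB+n+n').
\]
The first term and the last sum are unchanged when $n$ and $n'$ are exchanged. So $H^v_{\cJ}(\cB+n)=H^v_{\cJ}(\cB+n')$.

\noindent\emph{Step 2: if $(\cJ,k)$ is leading and $v$ is a $k$-query, then $H^v_{\cJ}(n|\cB)$ equals one integer $y$ for all $|\cB|\ge E_1$ and $n\notin\cB$.}
By (F3) it equals $y_n=H^v_{\cJ}(n|[1:N]\setminus\{n\})$. Since $E_1\ge1$, any two databases $n,n'$ lie in a set of size $E_1+1$. Deleting either one from that set leaves the same entropy by Step~1. Hence $y_n=y_{n'}$.

\noindent\emph{Step 3: the converse holds query by query.}
For a query $v$ and a set $\cT$ of size $T$, let $\phi^{v,\cT}_{\cJ}(m)$ be $cm$ minus the average of $H^v_{\cJ}(\cB)$ over the $m$-element subsets $\cB$ of $\cT$. Denote its increments by $s^{v,\cT}_{\cJ}$. This family satisfies (P1) as before, and (P2) by (F1). It depends only on $v_{\cT}$, so to check (P3) for a leading pair $(\cJ,k)$ we may take $v$ to be a $k$-query. Then (F3) and Step~2 give
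\[
L+H^v_{\cJ+k}(\cT)=H^v_{\cJ}(\cT)+(N-T)y,\qquad y=c-s^{v,\cT}_{\cJ}(T).
\]
So the family is admissible, and $c-s^{v,\cT}_{\cJ}(T)$ is an integer for every $\cJ\ne[1:K]$.

By~\eqref{eq:final}, $s^{v,\cT}_\emptyset(1)\le\pi_Kc$. The average of the left side over $1$-queries $v$ and sets $\cT$ is $s_\emptyset(1)=\pi_Kc$, so equality holds for each of them. Applying Lemma~\ref{lem:tight} to one such family shows that
\[
y_{\cJ}:=c-c\prod_{i\notin\cJ}\theta_i=c-\sum_{\cK\subseteq\cJ}w_{\cK}
\]
is an integer for every $\cJ\neq[1:K]$, and clearly $y_{[1:K]}=0$. By M\"obius inversion, $w_{\cK}=-\sum_{\cJ\subseteq\cK}(-1)^{|\cK\setminus\cJ|}y_{\cJ}$ is an integer for every $\cK\ne\emptyset$. The integers $L$ with this property form a subgroup of $\mathbb{Z}$, so $L^*$ divides $L$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:size}}
Put $X_0=Y_0=1$ and define
\[
\alpha_k=(T-e_k)Y_{k-1},\quad\beta_k=(N-e_k)Y_{k-1},\quad X_k=X_{k-1}\alpha_k,\quad Y_k=Y_{k-1}\beta_k .
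\]
Then $\theta_k=\alpha_k/\beta_k$ and $\pi_k=X_k/Y_k$. By~\eqref{eq:rec},
\begin{equation}\label{eq:int}
\alpha_1=T-E_1,\qquad\beta_k=\alpha_k+(N-T)Y_{k-1},\qquad\alpha_{k+1}=\alpha_k\beta_k+\Delta_kX_k ,
\end{equation}
so all these numbers are positive integers. For $L=Y_K$ and $\cK\ne\emptyset$, the number
\[
w_{\cK}=(N-T)^{|\cK|-1}\prod_{i\in\cK}Y_{i-1}\prod_{i\notin\cK}\alpha_i
\]
is an integer. Since $Y_k\le NY_{k-1}^2$, we obtain $L^*\le Y_K\le N^{2^K-1}$.

\noindent\emph{Equal levels.}
Here $w_{\cK}=\frac{L}{N-E}(1-r)^{|\cK|-1}r^{K-|\cK|}$. The reduced denominator of $r$ is $n=(N-E)/\gcd(N-E,T-E)$. If the $w_{\cK}$ with $\cK\ne\emptyset$ are integers, so is $\sum_{\cK\ni1}w_{\cK}=L/(N-E)$. The value of $w_{\{1\}}$ then shows that $n^{K-1}$ divides this integer. Conversely, $L=(N-E)n^{K-1}$ makes all of them integers. This proves part~1.

\noindent\emph{Distinct levels.}
In part~2 we have $E_1\ge1$ and $T-E_1=M+1\ge2$, so Theorem~\ref{thm:length} applies. Also $N-T=M$ and $\Delta_k=M$ for $k<K$. We show that no prime $p$ divides both $X_K$ and $Y_K$. All congruences are modulo $p$.

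If $p\mid M$, then~\eqref{eq:int} gives $\alpha_k\equiv\beta_k\equiv1$ for all $k$. Suppose that $p\nmid M$, so that $p>K$, and that $p\mid X_KY_K$. Let $k$ be the least index with $p\mid\alpha_k\beta_k$.
\begin{itemize}
\item If $p\mid\alpha_k$, then $p\mid\alpha_j$ for all $j\ge k$. Inductively, $\beta_j\equiv MY_{j-1}\not\equiv0$ for $j\ge k$. So $p\nmid Y_K$.
\item Otherwise $p\mid\beta_k$ and $p\nmid X_k$. Then $\alpha_{k+1}\equiv MX_k$, and $\beta_j\equiv\alpha_j$ for $j>k$. Induction with~\eqref{eq:int} gives $\alpha_j\equiv(j-k)MX_{j-1}\not\equiv0$ for $k<j\le K$. So $p\nmid X_K$.
\end{itemize}
Thus $\gcd(X_K,Y_K)=1$. For $L=L^*$, the sum $\sum_{\cK\ne\emptyset}w_{\cK}=L(Y_K-X_K)/(MY_K)$ is an integer. Hence $Y_K$ divides $L^*$, and $L^*=Y_K$. Finally, $Y_k>MY_{k-1}^2$ by~\eqref{eq:int}, so $Y_K>M^{2^K-1}$. Since $N\le(K+2)M$, part~2 follows. \hfill$\square$

\end{document}
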